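# Last-Iterate Convergence of Stochastic Dynamical Low-Rank Training with Momentum: Sharp Conditions on the Truncation Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical low-rank training (DLRT) compresses a neural network during training by updating low-rank factors and discarding small singular values. For stochastic momentum methods, last-iterate convergence is known when the low-rank bases eventually stop moving. We remove this assumption and show that the full projected gradient tends to zero, with all layers trained simultaneously. The truncation tolerance $\vartheta_t$ may be fixed or may vanish, so no uniform lower bound on the singular values is needed. For polynomially decaying step sizes $h_t$, we obtain convergence in mean square when $\vartheta_t/h_t\to\infty$, and almost sure convergence when $\vartheta_t/(h_t\log t)\to\infty$. Counterexamples show that both thresholds are sharp.

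**Key words.** Dynamical low-rank training, BUG integrator, stochastic momentum methods, last-iterate convergence, rank adaptivity

**MSC codes.** 65K10, 68T07, 62L20, 90C26

## 1. Introduction

The weight matrices of large neural networks can often be replaced by matrices of much lower rank. Dynamical low-rank training [16] searches for such matrices during training. It applies dynamical low-rank approximation (DLRA) [9] to the gradient flow, using the rank-adaptive basis-update and Galerkin (BUG) integrator [5]. The aim is to drive the projected gradient $P(Y_t)F(Y_t)$ to zero, where $F$ is the negative gradient of the loss and $P(Y_t)$ is the tangent projector at the iterate $Y_t$.

Hnatiuk, J. Kusch, L. Kusch, Gauger, and Walther [8] analyzed this method with stochastic gradients. Their central result [8, Theorem 5.15] concerns the unified momentum scheme of [12] and states that $\mathbb E\|P_UF(Y_t)P_V\|\to0$ for a single layer. It assumes that the bases $U,V$ are frozen after finitely many steps [8, Assumption 5.5]. To reach the full projected gradient, they also assume that its remaining components vanish. They name this assumption and the extension to whole networks as topics for further research.

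Results for moving bases have a weaker form. For SGD, the theorems in [15, 18] give a vanishing limit inferior and assume summable truncation errors; see [10] for a projector-splitting variant. A heavy ball method with moving bases is introduced in [14], where the analysis concerns the continuous flow and the error of its discretization. The recent works [2, 17] give averaged or complexity bounds for other factorized optimizers. Classical theory for Riemannian SGD [4] keeps the iterates in a compact part of the manifold, which excludes vanishing singular values. Deterministic methods can avoid this restriction by taking steps that do not shrink [13].

We prove the following.

1. *Convergence with moving bases.* For every fixed tolerance and all Robbins–Monro step sizes, $P(Y_t)F(Y_t)\to0$ almost surely and in mean square. This covers SGD, heavy ball, and Nesterov momentum on all layers at once.
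2. *Robustness to small singular values.* Let $h_t=h_1t^{-\alpha}$ with $3/5<\alpha\le1$, and keep the momentum in the tangent space. Mean square convergence persists if $\vartheta_t/h_t\to\infty$, and almost sure convergence persists if $\vartheta_t/(h_t\log t)\to\infty$. Variants cover all $\alpha>1/2$.
3. *Sharpness.* For every $c>0$, mean square convergence can fail when $\vartheta_t=ch_t$, and almost sure convergence can fail when $\vartheta_t=ch_t\log t$.

Section 2 recalls the setting and the algorithm. Section 3 contains the main new tool, a deterministic result that turns smallness of the projected gradient on average into pointwise smallness without a curvature bound. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 lists open questions.

## 2. Recap: Stochastic Dynamical Low-Rank Training

### 2.1. Setting

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $G^\dagger$ for the pseudoinverse. The smallest positive singular value of $Y$ is $\sigma_{\min}(Y)$, with $\sigma_{\min}(0)=\infty$.

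Let $Y=USV^\top$, where $U,V$ have orthonormal columns and $S$ is invertible. With $P_U=UU^\top$, the orthogonal projector onto the tangent space of the fixed-rank manifold at $Y$ is

$$P(Y)E=E-(I-P_U)E(I-P_V),$$

and $P(0)=0$.

The parameters of a network form a tuple of matrices with $p$ entries in total. Matrix operations act on each layer separately, and norms of tuples are Euclidean norms in $\mathbb R^p$. Let $\mathcal L:\mathbb R^p\to\mathbb R$ be the loss and $F=-\nabla\mathcal L$. A point is *stationary* if $P(Y)F(Y)=0$. We denote by $f_t$ the negative stochastic gradient in step $t$ and by $\mathcal F_t$ the history before it is drawn.

**Assumption 2.1.** *The loss is non-negative and $F$ is $L$-Lipschitz. There is a constant $B\ge1$ with $\|F\|\le B$ and $\|f_t\|\le B$, and $\mathbb E[f_t\mid\mathcal F_t]=F(Y_t)$.*

This assumption holds throughout. It is implied by the hypotheses of [8, Theorem 5.15].

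### 2.2. The BUG Integrator with Momentum

Fix $\mu\in[0,1)$ and $\lambda\in[0,1/(1-\mu)]$, and put $\beta=1-\lambda+\lambda\mu\in[0,1]$. The choices $\lambda=0$ and $\lambda=1$ give the heavy ball and Nesterov methods.

When the bases change, the momentum must be carried along. We allow two orthogonal projectors $Q(Y)$ for this purpose:

- the *core transport* $Q(Y)E=P_UEP_V$, as in [14];
- the *tangent transport* $Q(Y)=P(Y)$, which is standard in Riemannian optimization [1].

**Algorithm 2.1.** The input consists of a starting index $t_0\ge1$, a point $Y_{t_0}$, deterministic step sizes $h_t>0$ and tolerances $\vartheta_t\ge0$, and an optional rank cap $\bar q\in\mathbb N\cup\{\infty\}$ respected by $Y_{t_0}$. Set $M_{t_0}=0$. For $t\ge t_0$, do the following in every layer, where $Y_t=U_tS_tV_t^\top$.

1. *Momentum.* Let $X_t=\mu M_t+h_tf_t$ and $\Delta_t=\lambda h_tf_t+\beta X_t$.
2. *K- and L-steps.* Let $K_{t+1}=U_tS_t+\Delta_tV_t$ and $L_{t+1}=V_tS_t^\top+\Delta_t^\top U_t$. Compute orthonormal bases $U^*,V^*$ of the ranges of $[K_{t+1}\mid U_t]$ and $[L_{t+1}\mid V_t]$.
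3. *S-step.* Let $S^*=U^{*\top}(Y_t+\Delta_t)V^*$ and $Y^*_{t+1}=U^*S^*V^{*\top}$.
4. *Truncation.* Find the least $k\ge0$ with $\sum_{i>k}\sigma_i(S^*)^2\le\vartheta_t^2$. Obtain $Y_{t+1}$ by keeping the $\min\{k,\bar q\}$ leading singular triplets of $Y^*_{t+1}$, with ties broken by a fixed measurable rule.
5. *Transport.* Let $M_{t+1}=Q(Y_{t+1})X_t$.

Only products of $f_t$, $X_t$, and $\Delta_t$ with thin matrices are needed. For $\mu=0$ and $\bar q=\infty$, this is the rank-adaptive SGD algorithm of [8]. With the core transport, frozen bases, and no truncation, it is the momentum iteration [8, (5.24)].

## 3. Robustness of the Projected Gradient

A descent inequality controls the time integral of $\|P(Y)F(Y)\|^2$. The usual passage to a pointwise limit uses Lipschitz continuity of the gradient. Here the relevant Lipschitz constant is of order $1/\sigma_{\min}(Y)$ and may be unbounded, so another argument is needed.

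We start with three matrix inequalities. The first two are versions of the curvature estimates in [9, Lemma 4.2].

**Lemma 3.1.** *Let $Y,Y'$ be matrices with bases $U,V$ and $U',V'$, and let $E=Y'-Y$.*

1. *If the ranks agree, then $\|P_U-P_{U'}\|$ and $\|P_V-P_{V'}\|$ are at most $\sqrt2\,\|E\|/\sigma_{\min}(Y')$.*
2. *$\|E-P(Y)E\|\le\|E\|^2/\sigma_{\min}(Y')$.*
3. *If $A=P_UAP_V$, then $|\langle A,G\rangle|\le\|G^\dagger\|_2\,\|A\|\,\|P(Y)G\|^2$ for every $G$.*

*Proof.* We have $(I-P_U)P_{U'}=(I-P_U)EY'^\dagger$. For equal ranks, $\|P_U-P_{U'}\|^2=2\|(I-P_U)P_{U'}\|^2$. This and the transposed argument give the first claim. The second follows from

$$E-P(Y)E=(I-P_U)Y'Y'^\dagger Y'(I-P_V)=(I-P_U)EY'^\dagger E(I-P_V).$$

For the third, write $\langle A,G\rangle=\langle A,(P_UG)G^\dagger(GP_V)\rangle$ and use $\|P_UG\|,\|GP_V\|\le\|P(Y)G\|$. ∎

In the next theorem, $y_n$ is a piece of trajectory, $G_n$ is the negative gradient along it, and $d_n$ is its approximate velocity. The proof follows the blow-up strategy known from elliptic equations [7]: we rescale at a critical scale and show that the limit cannot exist.

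**Theorem 3.2.** *Let $B,\Lambda\ge1$. Let $y_n,G_n,d_n:[-1,1]\to\mathbb R^{m_1\times m_2}$ be measurable, and set $w_n=\|P(y_n)G_n\|^2$. Suppose that there are numbers $0<\theta_n\le\sigma_{\min}(y_n(0))$ and $\eta_n\to0$ such that, on $[-1,1]$,*

$$\|G_n(\tau)\|\le B,\qquad \|G_n(\tau)-G_n(0)\|\le\eta_n, \tag{3.1}$$

$$\langle d_n,G_n\rangle\ge w_n,\qquad \|d_n\|\le\Lambda\sqrt{w_n}, \tag{3.2}$$

$$\Big\|y_n(\tau)-y_n(0)-\int_0^\tau d_n\Big\|\le\eta_n(\theta_n+|\tau|). \tag{3.3}$$

*If $\int_{-1}^1w_n\to0$, then $w_n(0)\to0$.*

*Proof.* Suppose not. After passing to a subsequence, $w_n(0)$ is bounded away from zero, $G_n$ converges uniformly to a constant matrix $G$, and the matrices $y_n(0)$ have a common rank $q$. We may also assume that in the singular value decompositions

$$y_n(0)=\sum_{i=1}^q\sigma_i^nu_i^n(v_i^n)^\top,\qquad \sigma_1^n\ge\dots\ge\sigma_q^n,$$

the singular vectors converge to limits $u_i,v_i$. Since $w_n(0)\not\to0$, there is a least index $k$ with $G^\top u_k\ne0$ or $Gv_k\ne0$. Transposing if necessary, assume $\gamma:=\|G^\top u_k\|>0$. Define the continuous functions

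$$a_n(\rho)=\frac1\rho\int_{-\rho}^{\rho}w_n,\qquad 0<\rho\le1.$$

*Step 1: the critical scale.* Let $c=\gamma/(4\Lambda B^2)\le1$ and $r_n=c\min\{\sigma_k^n,1\}$. For $|\tau|\le r_n$, the hypotheses give

$$\|y_n(\tau)v_k^n/\sigma_k^n-u_k^n\|\le c\Lambda B+2\eta_n.$$

Hence the orthogonal projection $\tilde u$ of $u_k^n$ onto the range of $y_n(\tau)$ is within this distance of $u_k^n$. For large $n$,

$$\sqrt{w_n(\tau)}\ge\|G_n(\tau)^\top\tilde u\|\ge\gamma-c\Lambda B^2-o(1)\ge\gamma/2,$$

and therefore $a_n(r_n)\ge\gamma^2/2$.

Fix $a\in(0,\gamma^2/2)$ so small that $\Lambda\sqrt a\,\|G^\dagger\|_2\le1/2$. Since $a_n(1)\to0$, for large $n$ there is a largest $\rho_n\in[r_n,1]$ with $a_n(\rho_n)=a$. Then

$$a_n\le a\ \text{ on }[\rho_n,1],\qquad \rho_n\le\frac1a\int_{-1}^1w_n\to0. \tag{3.4}$$

In particular, $\theta_n\le\sigma_k^n\le\rho_n/c$ for large $n$.

*Step 2: rescaling.* Along a further subsequence, there is $j\in\{0,\dots,k-1\}$ such that $\sigma_i^n/\rho_n$ tends to infinity for $i\le j$ and is bounded for $i>j$. Let $N_n=\sum_{i\le j}\sigma_i^nu_i^n(v_i^n)^\top$. By the minimality of $k$,

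$$P(N_n)G\to0. \tag{3.5}$$

For $|s|\le1/\rho_n$, put

$$W_n(s)=\frac{y_n(\rho_ns)-N_n}{\rho_n},\qquad \omega_n(s)=w_n(\rho_ns),\qquad g_n(s)=\langle W_n(s),G\rangle.$$

From now on, error terms are uniform for $s,s'$ in bounded sets. The matrices $W_n(0)$ are bounded. By (3.2)–(3.4) and the Cauchy–Schwarz inequality,

$$\|W_n(s)-W_n(0)\|\le\Lambda\sqrt a\max\{1,|s|\}+o(1).$$

Thus, for a constant $C_0>0$,

$$\|G^\dagger\|_2\,\|W_n(s)\|\le\tfrac12(C_0+|s|)+o(1). \tag{3.6}$$

For $s<s'$, (3.1)–(3.3) also give

$$g_n(s')-g_n(s)=\int_s^{s'}\langle d_n(\rho_nr),G\rangle\,dr+o(1)\ge\int_s^{s'}\omega_n-o(1). \tag{3.7}$$

*Step 3: a reverse inequality.* Write $y=y_n(\rho_ns)$, and let $y'$ be a rank-$j$ truncated singular value decomposition of $y$. Then

$$\|y-y'\|\le\|y-N_n\|=\rho_n\|W_n(s)\|,$$

so $\|y'-N_n\|=O(\rho_n)$. If $j\ge1$, Weyl's inequality gives $\sigma_{\min}(y')/\rho_n\to\infty$. By Lemma 3.1(2), the component of $y'-N_n$ normal at $N_n$ is then $o(\rho_n)$. Together with (3.5), this yields

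$$\langle y'-N_n,G\rangle=o(\rho_n).$$

The same holds trivially if $j=0$. Now apply Lemma 3.1(3) at $y$ with $A=y-y'$. Using $\|P(y)G\|^2=\omega_n(s)+o(1)$ and (3.6), we obtain

$$|g_n(s)|\le\tfrac12(C_0+|s|)\,\omega_n(s)+o(1). \tag{3.8}$$

*Step 4: the limit.* By the equality in (3.7), $g_n$ differs by $o(1)$ from a $\Lambda B^2$-Lipschitz function, and $g_n(0)$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a globally Lipschitz function $g:\mathbb R\to\mathbb R$. From (3.7), (3.8), and $\int_{-1}^1\omega_n=a$, we get

$$g(1)-g(-1)\ge a,\qquad g'(s)\ge\frac{2|g(s)|}{C_0+|s|}\quad\text{for almost every }s.$$

Both properties are preserved when $g(s)$ is replaced by $-g(-s)$, so we may assume $g(1)>0$. Integration gives

$$g(s)\ge g(1)\Big(\frac{C_0+s}{C_0+1}\Big)^2\qquad\text{for }s\ge1.$$

This contradicts the Lipschitz continuity of $g$. ∎

The theorem places no restriction on how fast the singular values vanish. It only requires the relative error of the path to be small on time scales of order $\theta_n$ and larger.

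## 4. DLRA with Momentum and Moving Bases

We consider fixed and variable tolerances.

**Assumption 4.1.** *One of the following two settings applies.*

**(F)** *$\vartheta_t=\vartheta>0$, $\sum_th_t=\infty$, and $\sum_th_t^2<\infty$.*

**(V)** *$h_t=h_1t^{-\alpha}$ with $1/2<\alpha\le1$, the tolerances are positive and bounded, and $\vartheta_t/h_t\to\infty$. In addition, at least one of the following holds:*

- **(V1)** *$\alpha>3/5$, and either $\mu=0$ or the tangent transport is used;*
- **(V2)** *$\sum_th_t^2/\vartheta_t<\infty$;*
- **(V3)** *$\mathcal L\in C^\infty$ and the iterates are almost surely bounded.*

Conditions (F), (V1), and (V2) involve only choices made by the user. The alternatives (V1)–(V3) serve only to show that the loss converges.

Assumption 4.1 holds for the rest of this section. The letter $C$ denotes deterministic constants that may depend on $B,L,p,\mu,\lambda$, and the schedules, but not on $t$ or on any singular value. We abbreviate $F_t=F(Y_t)$, $P_t=P(Y_t)$, and $Q_t=Q(Y_t)$.

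### 4.1. A Single Step

We remove the momentum by a standard shift of the iterate; see, e.g., [6]. Set

$$\Lambda=\frac1{1-\mu},\qquad \kappa=\Lambda\beta\mu,\qquad Z_t=Y_t+\kappa M_t,\qquad D_t=(1+\lambda\mu)P_t+\kappa Q_t.$$

Since $1+\lambda\mu+\kappa=\Lambda$ and the range of $Q_t$ lies in that of $P_t$,

$$\langle D_tE,E\rangle\ge\|P_tE\|^2,\qquad \|D_tE\|\le\Lambda\|P_tE\|. \tag{4.1}$$

Let $H_t=\Lambda B\sum_{s=t_0}^t\mu^{t-s}h_s$. Induction gives $\|M_{t+1}\|\le\|X_t\|\le H_t/\Lambda$. Using $\lambda+\beta=1+\lambda\mu\le\Lambda$, we find

$$\|\Delta_t\|\le H_t,\qquad \kappa\|X_t\|\le H_t,\qquad \|Z_t-Y_t\|\le H_t.$$

Young's convolution inequality shows that $\sum_tH_t^2<\infty$. Under (V), we also have $H_t\le Ch_t$. In both settings, $H_t/\vartheta_t\to0$.

**Lemma 4.2.** *For every realization there is an index $t_*$ such that, for $t\ge t_*$, all ranks are constant, $\vartheta_t\ge4H_t$, every layer satisfies $\sigma_{\min}(Y_t)\ge\vartheta_t/2$, and*

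$$Y_{t+1}=Y_t+\Delta_t-N_t-R_t,\qquad P_tN_t=P_{t+1}R_t=0,\qquad \|N_t\|,\|R_t\|\le H_t, \tag{4.2}$$

$$Z_{t+1}=Z_t+h_tD_tf_t+e_t,\qquad \|e_t\|\le CH_t^2/\vartheta_t. \tag{4.3}$$

*Proof.* Let $t$ be so large that $\vartheta_t\ge4H_t$ from then on, and consider a layer of rank $q$. The augmented bases contain the old ones, so $Y^*_{t+1}=Y_t+P_{U^*}\Delta_tP_{V^*}$. This matrix is within $H_t$ of a matrix of rank $q$. The truncation therefore returns rank at most $q$, and the ranks are eventually constant.

Suppose that the step preserves a rank $q\ge1$. Then $Y^*_{t+1}$ has distance greater than $\vartheta_t$ from all matrices of rank less than $q$. Hence

$$\sigma_q(Y_t)>\vartheta_t-H_t,\qquad \sigma_q(Y_{t+1})=\sigma_q(Y^*_{t+1})>\vartheta_t-2H_t\ge\vartheta_t/2.$$

Put $N_t=\Delta_t-P_{U^*}\Delta_tP_{V^*}$ and $R_t=Y^*_{t+1}-Y_{t+1}$. The ranges of $U^*$ and $V^*$ contain those of $\Delta_tV_t$ and $\Delta_t^\top U_t$, respectively. Thus $N_tV_t=0$ and $U_t^\top N_t=0$. The discarded part $R_t$ is normal at $Y_{t+1}$, and $\|R_t\|\le\|\Delta_t\|$ by best approximation. This proves (4.2).

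We have $\|Y_{t+1}-Y_t\|\le2H_t$. By Lemma 3.1(1), the operators $P_{t+1}-P_t$ and $Q_{t+1}-Q_t$ have norm at most $CH_t/\vartheta_t$. In particular, $\|P_tR_t\|\le CH_t^2/\vartheta_t$. Lemma 3.1(2) gives the same bound for the normal component of $Y_{t+1}-Y_t$. Therefore

$$Y_{t+1}-Y_t=\beta\mu M_t+(1+\lambda\mu)h_tP_tf_t+O(H_t^2/\vartheta_t),$$

$$M_{t+1}-M_t=-(1-\mu)M_t+h_tQ_tf_t+O(H_t^2/\vartheta_t).$$

Adding $\kappa$ times the second equation to the first gives (4.3). For a layer of rank zero, all claims are immediate. ∎

The index $t_*$ need not be a stopping time. We use it only in pathwise arguments.

### 4.2. Convergence of the Loss Function

Define

$$\Xi_t=\sum_{s=t_0}^{t-1}h_sD_s(f_s-F_s),\qquad m_t=-\langle F_t,\Xi_{t+1}-\Xi_t\rangle.$$

Both $\Xi_t$ and $\sum_{s<t}m_s$ are martingales with increments bounded by $Ch_t$. They are bounded in $L^2$ and converge almost surely. The Lipschitz continuity of $F$, together with (4.1), (4.3), and the boundedness of $\vartheta_t$, gives

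$$\mathcal L(Z_{t+1})\le\mathcal L(Z_t)-h_t\|P_tF_t\|^2+m_t+CH_t^2/\vartheta_t\qquad(t\ge t_*). \tag{4.4}$$

The last term need not be summable. To handle (V1), we evaluate the loss after shrinking the small singular values.

**Lemma 4.3.** *For $0<\delta\le1$, let $T_\delta$ replace each singular value $\sigma$ by $\sigma^3/(\sigma^2+\delta^2)$, and let $\mathcal L_\delta=\mathcal L\circ T_\delta$. Then:*

1. *$|\mathcal L_\delta-\mathcal L|\le C\delta$ and $|\mathcal L_\delta-\mathcal L_{\delta'}|\le C|\delta-\delta'|$.*
2. *$\nabla\mathcal L_\delta$ is bounded by $C$ and is $C/\delta$-Lipschitz.*
3. *$\nabla\mathcal L_\delta(Y)$ is tangent at $Y$, and $\langle\nabla\mathcal L_\delta(Y),F(Y)\rangle\le C\delta^2$.*

*Proof.* The derivative of $\sigma^3/(\sigma^2+\delta^2)$ with respect to $\delta$ has modulus at most one. This gives $\|T_\delta(Y)-Y\|\le C\delta$ and the first claim.

Write $T_\delta(Y)=\delta T(Y/\delta)$ with $T=T_1$. Let $A=(I+YY^\top)^{-1}$, $\tilde A=(I+Y^\top Y)^{-1}$, and $J=AY$. Then $T(Y)=Y-J$, and differentiation gives

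$$T'(Y)E=E-AE\tilde A+JE^\top J,\qquad A'(Y)E=-AEJ^\top-JE^\top A.$$

An analogous formula holds for $\tilde A$. Since $A,\tilde A,J$ are bounded, these formulas show that they are also Lipschitz. Hence $T'$ is bounded and Lipschitz. It is self-adjoint, so

$$\nabla\mathcal L_\delta(Y)=-T'(Y/\delta)F(T_\delta(Y)),$$

which proves the second claim. The operator $T'(Y/\delta)$ annihilates all matrices normal at $Y$, so its range is tangent.

It remains to show the inequality. Pad the singular values of $Y$ with zeros, and put $a_i=1/(1+\sigma_i^2)$ and $j_i=\sigma_ia_i$. Then $a_i^2+j_i^2\le1$. In the singular bases of $Y$,

$$\langle T'(Y)E,E\rangle\ge\sum_{i,k}(1-a_ia_k-j_ij_k)E_{ik}^2\ge0.$$

Thus $T'$ is positive semidefinite. With $d=F(T_\delta(Y))-F(Y)$, completing the square gives

$$-\langle T'(Y/\delta)(F(Y)+d),F(Y)\rangle\le\tfrac14\langle T'(Y/\delta)d,d\rangle\le C\delta^2.\qquad∎$$

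**Lemma 4.4.** *Almost surely, $\mathcal L(Y_t)$ and $\mathcal L(Z_t)$ converge to the same finite limit.*

*Proof.* The difference of the two sequences tends to zero. We use the fact that a non-negative sequence with $a_{t+1}\le a_t+c_t$ converges whenever $\sum_tc_t$ converges. Under (F) or (V2), this applies directly to (4.4).

Under (V1), we have $\kappa M_{t+1}=\kappa P_{t+1}X_t$. Then (4.2) gives the exact identity

$$Z_{t+1}-Z_t=\Lambda h_tf_t-N_t-\big(R_t+\kappa(I-P_{t+1})X_t\big).$$

All three terms are $O(h_t)$. The second is normal at $Y_t$ and the third is normal at $Y_{t+1}$. Both points are within $Ch_t$ of $Z_t$. With $\delta_t=t^{-\alpha/3}$, Lemma 4.3 therefore yields, for $t\ge t_*$,

$$\mathcal L_{\delta_{t+1}}(Z_{t+1})\le\mathcal L_{\delta_t}(Z_t)+\Lambda h_t\langle\nabla\mathcal L_{\delta_t}(Y_t),f_t-F_t\rangle+C\Big(h_t\delta_t^2+\frac{h_t^2}{\delta_t}+\delta_t-\delta_{t+1}\Big).$$

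The middle terms are the increments of an $L^2$-bounded martingale. The last terms are summable because $5\alpha/3>1$. Hence $\mathcal L_{\delta_t}(Z_t)$ converges almost surely, and so does $\mathcal L(Z_t)$.

Under (V3), we use the classical Sard argument of stochastic approximation [3]. Fix a realization for which $\sum_t m_t$ converges and the iterates lie in a compact set $\mathcal K$. The stationary points are the zeros of the continuous function

$$\Gamma(Y)=\|Y^\top F(Y)\|+\|F(Y)Y^\top\|,$$

which satisfies $\Gamma(Y)\le2\|Y\|\,\|P(Y)F(Y)\|$. By Sard's theorem on the finitely many products of fixed-rank manifolds, the loss values at stationary points in $\mathcal K$ form a compact null set.

If $\mathcal L(Z_t)$ did not converge, it would cross some interval $[a,b]$ disjoint from this set upward infinitely often, where $a<b$. By compactness, $\|P_tF_t\|$ is bounded away from zero for large $t$ with $\mathcal L(Z_t)\in[a,b]$. Since $H_t^2/\vartheta_t=o(h_t)$, (4.4) gives $\mathcal L(Z_{t+1})\le\mathcal L(Z_t)+m_t$ for all sufficiently large such $t$. The increments of $\mathcal L(Z_t)$ tend to zero and $\sum_tm_t$ converges, so late upcrossings are impossible. ∎

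### 4.3. Convergence of the Last Iterate

The preceding results combine into the main theorem.

**Theorem 4.5.** *Under Assumptions 2.1 and 4.1, the iterates of Algorithm 2.1 satisfy*

$$\lim_{t\to\infty}\mathbb E\big[\|P(Y_t)F(Y_t)\|^2\big]=0. \tag{4.5}$$

*In setting* (F), *and in setting* (V) *if $\vartheta_t/(h_t\log t)\to\infty$, they also satisfy*

$$\lim_{t\to\infty}\|P(Y_t)F(Y_t)\|=0\quad\text{almost surely}. \tag{4.6}$$

*Proof.* We interpolate the iterates in time, as in the ODE method [3]. Let $\tau_t=\sum_{s=t_0}^{t-1}h_s$. For large $n$ and $\tau\in[-1,1]$, let $t$ be the index with $\tau_t\le\tau_n+\tau<\tau_{t+1}$, and set

$$y_n(\tau)=Y_t,\qquad G_n(\tau)=F_t,\qquad d_n(\tau)=D_tF_t.$$

Let $I_n$ be the set of indices $t$ that occur. It is deterministic, and $\min I_n\to\infty$.

In both settings, $\sum_{t\in I_n}H_t^2/\vartheta_t\to0$. Summing (4.4) over $I_n$ and using Lemma 4.4 therefore gives

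$$\int_{-1}^1\|P(y_n)G_n\|^2\le\sum_{t\in I_n}h_t\|P_tF_t\|^2\to0\quad\text{almost surely}. \tag{4.7}$$

Define the relative error

$$\chi_n=\sup_{|\tau|\le1}\frac{\|y_n(\tau)-y_n(0)-\int_0^\tau d_n\|}{\vartheta_n+|\tau|}.$$

We claim that, for a realization satisfying (4.7), $P_nF_n\to0$ along every subsequence on which $\chi_n\to0$. Along such a subsequence, (4.1) and (4.7) imply $\sup_\tau\|y_n(\tau)-y_n(0)\|\to0$. Since $F$ is Lipschitz, (3.1) holds in every layer for a suitable $\eta_n\to0$. Condition (3.2) is (4.1). Condition (3.3) holds with $\theta_n=\vartheta_n/2$, which is an admissible choice by Lemma 4.2. Applying Theorem 3.2 to each layer proves the claim.

It remains to estimate $\chi_n$. Once $\min I_n\ge t_*$, summing (4.3) bounds its numerator by

$$C\max_{s\in I_n}H_s+C\sum_{s=\min(t,n)}^{\max(t,n)-1}\frac{H_s^2}{\vartheta_s}+\|\Xi_t-\Xi_n\|. \tag{4.8}$$

Under (F), all three terms tend to zero almost surely, uniformly in $t\in I_n$. The denominator is at least $\vartheta$, so $\chi_n\to0$ almost surely.

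Under (V), the bound $h_s\ge h_1/s$ implies $I_n\subset[n/C,Cn]$. Thus $h_s$ and $h_n$ are comparable for $s\in I_n$, and $|t-n|h_n\le C(|\tau|+h_n)$. Put

$$\ell_n=\frac{\vartheta_n}{h_n},\qquad \zeta_n=\max_{t\in I_n}\frac{\|\Xi_t-\Xi_n\|}{h_n(\ell_n+|t-n|)}.$$

By (4.8), every realization eventually satisfies

$$\chi_n\le C\Big(\zeta_n+\max_{s\in I_n}\ell_s^{-1}\Big).$$

For $t\in I_n$ with $k=|t-n|\ge1$, the difference $\Xi_t-\Xi_n$ is, up to sign, a sum of $k$ martingale differences bounded by $Ch_n$. The Azuma–Hoeffding inequality, applied to each entry, gives

$$\mathbb P\big(\|\Xi_t-\Xi_n\|>\varepsilon h_n(\ell_n+k)\big)\le2p\exp\Big(-\frac{\varepsilon^2(\ell_n+k)^2}{Ck}\Big)\le2p\,e^{-\varepsilon^2(\ell_n+k)/C}.$$

Summing over $t\in I_n$, we obtain

$$\mathbb P(\zeta_n>\varepsilon)\le C_\varepsilon\,e^{-\varepsilon^2\ell_n/C}.$$

Since $\ell_n\to\infty$, we conclude that $\chi_n\to0$ in probability. If $\ell_n/\log n\to\infty$, the Borel–Cantelli lemma gives $\chi_n\to0$ almost surely.

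The claim now yields (4.6) in the stated cases. In all cases, every subsequence has a further subsequence along which $\chi_n\to0$ almost surely. Hence $P_nF_n\to0$ in probability, and $\|P_nF_n\|\le B$ gives (4.5). ∎

Compared with [8, Theorem 5.15], the bases are updated at every step and all layers are trained together. The conclusion concerns the full tangent projector and also holds almost surely. In setting (F), the condition $h_{t-1}/h_t\to1$ of [8] is not needed either. Unlike [15, 18], the theorem gives a full limit and does not assume summable truncation errors.

*Remark 4.6.* The proofs use the truncation rule only through Lemma 4.2, where a lower bound on the tolerance suffices. Theorem 4.5 therefore also covers layerwise relative tolerances with a floor, such as $\max\{\vartheta_t,\varrho\|S^*\|\}$ with $\varrho>0$.

## 5. Sharpness of the Conditions on the Tolerance

Both thresholds already appear for SGD on a $2\times2$ layer. The noise rotates the basis, and the truncation converts this rotation into growth of a small singular value, which then survives indefinitely.

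Throughout this section, $\mu=0$ and $b=1/10$. Let $\xi_t$ be independent uniform signs, and let $f_t$ be the negative gradient of the sample loss $\mathcal L-b\xi_t(W_{12}+W_{21})$. This corresponds to two data points and batch size one. In both examples, the stochastic gradient of the $2\times2$ layer takes the form

$$f=\begin{pmatrix}-\gamma&b\xi\\ b\xi&-1\end{pmatrix},\qquad 0<\gamma\le\tfrac12. \tag{5.1}$$

Call $Y=s\,uu^\top$ *admissible* if $s>0$ and $u=(\cos\varphi,\sin\varphi)^\top$ with $|\varphi|<\pi/4$ and $|\tan2\varphi|\le4b$. Write $y=Y_{11}$ and $z=Y_{12}$. Then $y\le s\le2y$ and $|z|\le s|\sin\varphi|$.

**Lemma 5.1.** *Take one step from an admissible $Y$ with gradient (5.1), step size $h$, and tolerance $\vartheta$. Assume that $s\ge5h$ and $\vartheta<s-2h$, and that $\vartheta\ge2h$ or $\bar q=1$. Then the next iterate is admissible, $|s_+-s|\le2h$, and, for some $\nu\in[1/2,2]$,*

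$$y_+=y-h\gamma+\nu h\sin^2\varphi_+,\qquad z_+=z+hb\xi-\nu h\sin\varphi_+\cos\varphi_+. \tag{5.2}$$

*Moreover, uniformly as $r=s/h\to\infty$, we have $\varphi_+=\varphi+O(1/r)$ and*

$$\frac{s_+-s}{h}=b\xi\sin2\varphi-\sin^2\varphi-\gamma\cos^2\varphi+\frac{g^2}{r}+O(r^{-2}), \tag{5.3}$$

*where $b^2/4-\sin^2\varphi\le g^2\le1$.*

*Proof.* Let $w=(-\sin\varphi,\cos\varphi)^\top$. Since $\|f\|_2\le2$, the larger eigenvalue $s_+$ of $Y+hf$ is within $2h$ of $s$. The smaller one is at least $-2h$ and at most

$$h\,w^\top fw\le h(b-\cos^2\varphi)\le-h/2,$$

where we used $|\varphi|\le2b$. Write it as $-\nu h$.

Put $g=w^\top fu=b\xi\cos2\varphi-(1-\gamma)\sin\varphi\cos\varphi$. If $g\ne0$, the augmented bases span $\mathbb R^2$ and $Y^*=Y+hf$. If $g=0$, then $Y^*=s_+uu^\top$. In either case, the truncation returns the leading eigencomponent

$$Y_+=s_+u_+u_+^\top=Y+hf+\nu h\,w_+w_+^\top.$$

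Reading off two entries gives (5.2). The new angle satisfies

$$\tan2\varphi_+=\frac{s\sin2\varphi+2hb\xi}{s\cos2\varphi+h(1-\gamma)}.$$

The denominator is the difference of the diagonal entries of $Y+hf$ and is positive. Hence $|\varphi_+|<\pi/4$ and $|\tan2\varphi_+|\le\max\{|\tan2\varphi|,2b/(1-\gamma)\}\le4b$.

In the basis $(u,w)$, the matrix $(Y+hf)/h$ has diagonal entries $r+u^\top fu$ and $w^\top fw$, and off-diagonal entry $g$. Expanding its leading eigenpair gives the asymptotic statements. Finally, $|g|\le1$ and $g^2\ge\frac12b^2\cos^22\varphi-\sin^2\varphi\ge b^2/4-\sin^2\varphi$. ∎

**Theorem 5.2.** *Let $h_t=h_1t^{-\alpha}$ with $1/2<\alpha\le1$, and let $c>0$. There are smooth problems satisfying Assumption 2.1, together with starting indices and starting points, that have the following properties.*

1. *For $\vartheta_t=ch_t$, the norms $\|P(Y_t)F(Y_t)\|$ are bounded below by a positive constant, for all $t$ and all realizations. The loss is convex.*
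2. *For $\vartheta_t=ch_t\log t$, we have $\limsup_t\|P(Y_t)F(Y_t)\|>0$ with probability at least $1/2$.*

*Both statements hold for every rank cap, including $\bar q=\infty$. For $\bar q=1$, they also hold for all smaller tolerances, including zero.*

*Proof of 1.* Scaling the sample losses is equivalent to scaling $h_1$, so we may assume $c=2$. Let $\gamma=10^{-7}$ and $\mathcal L(W)=\phi(\gamma W_{11}+W_{22})$, where $\phi$ is smooth and convex, $\phi=0$ on $(-\infty,-1]$, and $\phi'=1$ on $[0,\infty)$. At admissible points, the stochastic gradient is (5.1).

Start with $\varphi_{t_0}=0$ and $s_{t_0}=6h_{t_0}$. We show by induction that all iterates are admissible and that $y_t\ge6h_t$ whenever $t-t_0$ is even.

Suppose this holds up to such an index $t$. By (5.2), $y_{t+1}\ge5h_t$, so Lemma 5.1 applies at both steps $t$ and $t+1$. It gives $y_{t+2}\ge y_t-2\gamma h_t$, which suffices if $y_t\ge7h_t$.

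Otherwise, $s_{t+1}\le16h_t$ and $s_{t+2}\le18h_t$. The equation for $z$ at step $t+1$ then yields

$$bh_{t+1}\le36h_t\max\{|\sin\varphi_{t+1}|,|\sin\varphi_{t+2}|\}.$$

Since $h_{t+1}\ge h_t/2$, the maximum is at least $1/720$. Consequently,

$$y_{t+2}\ge y_t-2\gamma h_t+\frac{h_t}{4\cdot720^2}\ge y_t\ge6h_{t+2}.$$

This completes the induction. For every $t$, we conclude that $\|P(Y_t)F(Y_t)\|\ge|u_t^\top F(Y_t)u_t|\ge\gamma$.

*Proof of 2.* We add a $1\times1$ layer with entry $1+x$, whose role is to make $\gamma$ decay like $1/\log t$. Fix

$$k_1=9(c+1),\qquad \varepsilon=\frac{b^2}{45(k_1+3)},\qquad k_2=\frac8\varepsilon+3.$$

Choose $\psi\in C^\infty(\mathbb R)$ with $\psi'(x)=h_1^{-1}x^2e^{-(1-\alpha)/x}$ for $x>0$. On a neighborhood of $\{\|W\|\le1,\ |x|\le1\}$, let

$$\mathcal L=\varepsilon xW_{11}+W_{22}+\psi(x)+\text{const}.$$

A smooth cutoff and a suitable constant extend this to a loss satisfying Assumption 2.1. In this region, (5.1) holds with $\gamma_t=\varepsilon x_t$ whenever $x_t>0$.

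All estimates below hold for $t\ge t_0$ once $t_0$ is large enough. Start with $x_{t_0}=1/\log t_0$, $\varphi_{t_0}=0$, and $s_{t_0}=(k_1+1)h_{t_0}\log t_0$. Define

$$r_t=\frac{s_t}{h_t},\qquad \bar r_t=\frac{s_t+8y_t}{h_t},\qquad \Psi_t=t^{k_1}e^{-\bar r_t}+t^{-k_2}e^{r_t}.$$

Let $\hat t$ be the first index with $\Psi_t\ge1$. Since $r_t\le\bar r_t\le9r_t$,

$$(c+1)\log t<r_t<k_2\log t\qquad(t<\hat t). \tag{5.4}$$

We also claim that

$$\frac1{2\log t}\le x_t\le\frac1{\log t}\qquad(t\le\hat t). \tag{5.5}$$

Suppose that $t<\hat t$, that the $2\times2$ layer is admissible, and that (5.5) holds at $t$. Then Lemma 5.1 applies, the scalar layer is not truncated, and

$$x_{t+1}=x_t-h_t\psi'(x_t)-\varepsilon h_ty_t.$$

The map $x\mapsto x-h_t\psi'(x)$ is increasing on $[0,1]$. Evaluating it at the endpoints in (5.5) gives

$$\frac1{2\log t}-\frac1{4t\log^2t}-O(t^{-2\alpha}\log t)\le x_{t+1}\le\frac1{\log t}-\frac1{t\log^2t}.$$

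The right side is at most $1/\log(t+1)$ by convexity. The left side is at least $1/(2\log(t+1))$ because $2\alpha>1$. By induction, (5.5) and admissibility hold up to $\hat t$.

We next show that $\hat t=\infty$ with high probability. Let $t<\hat t$. We use (5.2)–(5.4), the bounds $1\le h_t/h_{t+1}\le1+1/t$, and the inequality $\sin^2\varphi_{t+1}\ge\frac12\sin^2\varphi_t-O(r_t^{-2})$. They give

$$r_{t+1}-r_t\le b\xi_t\sin2\varphi_t-\sin^2\varphi_t-\frac{\gamma_t}2+\frac2{r_t},$$

$$\bar r_{t+1}-\bar r_t\ge b\xi_t\sin2\varphi_t+\frac12\sin^2\varphi_t-9\gamma_t+\frac{b^2}{5r_t}+\frac{k_1}t.$$

Here the terms $O(r_t^{-2})$, $O(r_t/t)$, and $k_1/t$ have been absorbed, since they are $o(1/r_t)$ by (5.4). Furthermore,

$$\mathbb E\big[e^{\pm b\xi_t\sin2\varphi_t}\mid\mathcal F_t\big]\le e^{2b^2\sin^2\varphi_t}\le e^{\frac12\sin^2\varphi_t}.$$

Consider the first summand of $\Psi_t$. If $r_t\le(k_1+3)\log t$, then $9\gamma_t\le b^2/(5r_t)$, so this summand does not increase in conditional expectation. Otherwise, $\bar r_{t+1}\ge r_t-2$ shows that its next value is at most $t^{-2}$.

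Consider the second summand. If $r_t\ge(k_2-3)\log t$, then $2/r_t\le\gamma_t/2$, so it does not increase in conditional expectation. Otherwise, $r_{t+1}\le r_t+3$ shows that its next value is at most $t^{-2}$.

Thus $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t+2t^{-2}$ on $\{t<\hat t\}$. Since $\Psi_{t_0}\le2/t_0$,

$$\mathbb P(\hat t\le t)\le\mathbb E\,\Psi_{\min(t,\hat t)}\le\frac6{t_0}\le\frac12\qquad\text{for all }t.$$

Finally, divide the indices in $[2^j,2^{j+1})$ into disjoint strings of length $n_j=\lfloor j/2\rfloor$. The probability that no string consists entirely of signs $+1$ is at most $\exp(-2^{-n_j}\lfloor2^j/n_j\rfloor)$, which is summable in $j$. Almost surely, such a string therefore exists for every large $j$.

Take such a realization with $\hat t=\infty$, and suppose that $\varphi_t\to0$. By (5.2), $z_t$ increases along the string by at least $n_jbh_{2^{j+1}}/2$ for large $j$. However, (5.4) gives $|z_t|=o(jh_{2^{j+1}})$ uniformly on $[2^j,2^{j+1}]$, a contradiction. Hence $\limsup_t|\sin\varphi_t|>0$. The projected gradient of the $2\times2$ layer has norm at least $\|\operatorname{diag}(\gamma_t,1)u_t\|\ge|\sin\varphi_t|$, which proves the statement. ∎

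For $\alpha>3/5$, both examples satisfy the condition in (V1). Neither limit condition on the tolerance in Theorem 4.5 can therefore be replaced by a constant lower bound on the ratio, however large. For these $\alpha$, the second example satisfies (4.5) but not (4.6), so the two modes of convergence do have different thresholds.

## 6. Conclusion and Further Research

Stochastic DLRT with momentum does not need frozen bases for its projected gradient to vanish along the last iterate. What matters is the size of the tolerance relative to the step size. The critical scale is $h_t$ for convergence in mean square and $h_t\log t$ for almost sure convergence.

Several questions remain. We do not know whether the alternatives (V1)–(V3) can be dropped for $\alpha\le3/5$ or for the core transport. The results are asymptotic and give no rate. They also concern first-order stationarity at the ranks selected by the algorithm, which may be small or even zero. A vanishing projected gradient does not imply local optimality, or stationarity under a larger rank budget [11]. Obtaining those properties may require a mechanism that lets ranks grow late in training.
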